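# A Short Proof of the Fundamental Limits of Distributed Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents hold complementary coordinates of $m$ sub-Gaussian samples, and each sends a bounded number of bits to a server that estimates the covariance matrix. Rahmani, Yassaee, Maddah-Ali and Aref (2024) bounded the minimax error from below using matrix packings and a strong data processing inequality. We give a short, self-contained proof that needs neither. We make one message serve many independent copies of the other agent, which turns an accurate estimator into an impossibly good quantizer for one large matrix. The argument gives the original constants, as well as the sharper rates later obtained from a conditional strong data processing inequality. One term of the original Frobenius bound must be truncated: we show that the printed form is false for very unbalanced splits. We also give a short proof of the accompanying upper bound.

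## 1. Introduction

The covariance matrix of a $\sigma$-sub-Gaussian vector in $\mathbb R^d$ can be learned from $m\ge d$ samples with operator norm error $O(\sigma^2\sqrt{d/m})$. The usual estimator multiplies coordinates of the same sample, so it needs them in one place. In the *feature-split* setting, one agent holds $d_1$ coordinates of every sample, another holds the remaining $d_2$, and they can send only $B_1$ and $B_2$ bits. The question is how much accuracy this costs.

**Prior works:** Hadar et al. (2019) settled the scalar Gaussian case using strong data processing inequalities (SDPIs). Rahmani et al. (2024) treated matrices. Their main lower bound, Theorem 4.1 of that paper, combines Fano's method with the tensorization of the SDPI coefficient and its value for Gaussian vectors. Rahmani et al. (2025) improved the communication requirement for operator norm error $\varepsilon$ from $B_i=\Omega(\sigma^4d_1d_2/\varepsilon^2)$ to $B_i=\Omega(\sigma^4d_id/\varepsilon^2)$. For this they developed a conditional SDPI, which also underlies the recent lower bounds for the sparse problem (Tan & Han, 2026) and the private problem (Zare Moayedi et al., 2026).

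The closest precedent for our method is the reduction from indexing to gap Hamming distance of Jayram et al. (2008). There the sender forms her input by combining public random variables with secret coefficients, and the receiver takes one of those variables as his input. Our construction is a Gaussian, matrix-valued version of that idea. In place of the hardness of indexing we use the rate–distortion bound of Shannon (1959). For related uses of differential entropy in distributed estimation, see Xu & Raginsky (2017).

**Our contributions:**

- We prove the lower bound of Rahmani et al. (2024) using only basic entropy inequalities and calculus. The operator norm bound is obtained as printed, and the Frobenius bound with one necessary correction.
- The same proof gives the improved two-agent, non-interactive rates of Rahmani et al. (2025). The rates are theirs; our contribution is the argument.
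- We simplify the achievable scheme of Rahmani et al. (2024) to a single quantization step.

Sections 2 and 3 fix the notation and the model, and Section 4 states the results. Sections 5 and 6 contain the entire proof of the lower bound. Section 7 treats the upper bound, and Section 8 concludes.

## 2. Notations

Logarithms are in base 2. We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information. The Euclidean norm is $|\cdot|$, and $\omega_j$ is the volume of the unit ball of $\mathbb R^j$, with $\omega_0=1$. Data matrices, such as $\mathsf X$, have one sample in each column. We set

$$
\mathcal K_{p,q}=\{A\in\mathbb R^{p\times q}:\|A\|_{\mathsf{op}}\le1\},
\qquad
\Sigma_A=\begin{bmatrix}I_p&A\\A^\top&I_q\end{bmatrix}.
$$

Note that $0\preceq\Sigma_A\preceq2I$ whenever $A\in\mathcal K_{p,q}$.

## 3. Problem Formulation

Let $m,d_1,d_2,B_1,B_2$ be positive integers and let $d=d_1+d_2$. Let $\mathcal P$ be the class of centered $\sigma$-sub-Gaussian laws on $\mathbb R^d$, that is, those with $\mathbb E e^{\langle u,Z\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Their covariance matrices $C=\mathbb E[ZZ^\top]$ satisfy $0\preceq C\preceq\sigma^2I$. Conversely, $\mathcal N(0,C)\in\mathcal P$ for every such $C$.

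Given $m$ i.i.d. samples from $P\in\mathcal P$, Agent 1 sees the first $d_1$ rows $\mathsf X$ of the data matrix, and Agent 2 sees the other rows $\mathsf Y$. Agent $i$ sends a function $M_i$ of its data that takes at most $2^{B_i}$ values. The server outputs a positive semidefinite matrix $\widehat C(M_1,M_2)$. For $\mathsf{dist}\in\{\mathsf{op},\mathsf F\}$, the minimax error is

$$
\mathcal M_{\mathsf{dist}}=\inf_{\text{schemes}}\ \sup_{P\in\mathcal P}\ \mathbb E\|\widehat C-C\|_{\mathsf{dist}} .
$$

We write $d_{\min}$ and $d_{\max}$ for the smaller and larger of $d_1,d_2$, and $B_{\min}=\min\{B_1,B_2\}$.

## 4. Main Results

### 4.1. The Lower Bound

Samples and bits can be measured on a common scale. Define the *effective sample size*

$$
n=\min\Big\{m,\ \frac{B_1}{d_1},\ \frac{B_2}{d_2}\Big\}.
$$

**Theorem 4.1.** *For all values of the parameters,*

$$
\mathcal M_{\mathsf{op}}\ge\frac{\sigma^2}{32}\min\Big\{\sqrt{\frac{d_{\max}}{n}},\ 2\Big\},\tag{1}
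$$

$$
\mathcal M_{\mathsf F}\ge\frac{\sigma^2}{32}\min\Big\{\sqrt{\frac{d_1d_2}{n}},\ 2\sqrt{d_{\min}}\Big\},\tag{2}
$$

$$
\mathcal M_{\mathsf F}\ge\frac{\sigma^2}{32}\min\Big\{\frac{d}{3\sqrt m},\ \sqrt d\Big\},\tag{3}
$$

$$
\mathcal M_{\mathsf F}\ge\frac{\sigma^2}{32}\sqrt{d_i}\;2^{-9B_i/d_i^2}\qquad(i=1,2).\tag{4}
$$

The proof is in Section 6.1, and its idea is as follows. We correlate the data of Agent 1 with the data of $k$ independent copies of Agent 2, each through its own cross-covariance matrix. Agent 1 sends the same message whichever copy it is paired with. That message must therefore describe all $k$ matrices, which have $kd_1d_2$ entries in total. Once $kd_1d_2\ge2B_1$, it has at most half a bit per entry, and the error is comparable to the size of the matrices.

In particular, operator norm error $\varepsilon<\sigma^2/16$ requires $n\ge\sigma^4d_{\max}/(32\varepsilon)^2$. This gives the rates $m=\Omega(\sigma^4d/\varepsilon^2)$ and $B_i=\Omega(\sigma^4d_id/\varepsilon^2)$ of Rahmani et al. (2025). The original theorem follows by comparing terms.

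**Corollary 4.2** (Rahmani et al., 2024, Theorem 4.1, with one term corrected)**.** *Let $T=\sqrt{d_1d_2d_{\min}/(14B_{\min})}$ and $T'=\min\{T,2\sqrt{d_{\min}}\}$. Then*

$$
\mathcal M_{\mathsf{op}}\ge\frac{\sigma^2}{32}\min\Big\{\max\Big\{\sqrt{\frac{d_1d_2}{2B_{\min}}},\ \sqrt{\frac d{3m}},\ \max_{i=1,2}8\cdot2^{-16B_i/d_i^2}\Big\},\ 2\Big\},\tag{5}
$$

$$
\mathcal M_{\mathsf F}\ge\frac{\sigma^2}{32}\min\Big\{\max\Big\{T',\ \sqrt{\frac{d^2}{42m}},\ \max_{i=1,2}\frac{4\sqrt{d_i}}7\,2^{-16B_i/d_i^2}\Big\},\ \frac{\sqrt d}7\Big\}.\tag{6}
$$

*Remark 4.3 (The correction).* Inequality (5) is exactly the published one. The published form of (6) has $T$ in place of $T'$. The two forms coincide if $d\le196\,d_{\min}$ or $B_{\min}\ge d_1d_2/56$. Without some such restriction the published form is false, and no change of its constants repairs it (Appendix A). The original proof also truncates this term at order $\sqrt{d_{\min}}$; the truncation is lost only when the separate bounds are merged.

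### 4.2. The Achievable Scheme

**Theorem 4.4.** *Let $t=\min\{B_1/d_1,B_2/d_2\}/d_{\max}$. If $t\ge2$, then*

$$
\mathcal M_{\mathsf{op}}=\sigma^2\,O\Big(\sqrt{\frac dm}+\sqrt{\frac{\log t}{t}}\Big).
$$

Here $1/t=\max\{d_1^2/B_1,\ d_2^2/B_2,\ d_1d_2/B_{\min}\}$, and so $1\le\log t\le\log(B_{\min}/(d_1d_2))$. We thus recover Theorem 4.4 of Rahmani et al. (2024), with a square root on its logarithmic factor. The hypotheses of that theorem imply $t\ge2$, except in the degenerate case $d_1=d_2=B_{\min}=1$, where its logarithmic factor is zero.

## 5. Preliminaries

### 5.1. The Volume of the Operator Norm Ball

The Wallis integrals $w_j=\int_{-\pi/2}^{\pi/2}\cos^j\theta\,d\theta$ decrease in $j$. For $j\ge1$ they satisfy $w_j=\omega_j/\omega_{j-1}$ and $w_{j-1}w_j=2\pi/j$. Hence

$$
\sqrt{\frac{2\pi}{j+1}}\le\frac{\omega_j}{\omega_{j-1}}\le\sqrt{\frac{2\pi}{j}}.\tag{7}
$$

The volume of $\mathcal K_{p,r}$ is known exactly (see Juhos et al., 2024, Theorem A). We derive it by the classical row-by-row integration of Hua (1963).

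**Lemma 5.1.** $\operatorname{Vol}(\mathcal K_{p,r})\ge\big(2\pi/(p+r)\big)^{pr/2}$.

*Proof.* For integers $s\ge0$, put $V_i(s)=\int_{\mathcal K_{i,r}}\det(I-A^\top A)^{s/2}\,dA$ and $V_0(s)=1$. For almost every $A\in\mathcal K_{i-1,r}$, the matrix $S=I-A^\top A$ is positive definite.

Appending a row $a^\top$ to $A$ gives a matrix in $\mathcal K_{i,r}$ exactly when $a=S^{1/2}u$ with $|u|\le1$. This substitution has Jacobian $(\det S)^{1/2}$, and $\det(S-aa^\top)=(1-|u|^2)\det S$. Therefore

$$
V_i(s)=V_{i-1}(s+1)\int_{|u|\le1}(1-|u|^2)^{s/2}\,du=V_{i-1}(s+1)\,\frac{\omega_{r+s}}{\omega_s},
$$

where the last step slices the unit ball of $\mathbb R^{r+s}$. It follows that $\operatorname{Vol}(\mathcal K_{p,r})=V_p(0)=\prod_{s=0}^{p-1}\omega_{r+s}/\omega_s$. This is a product of $pr$ ratios $\omega_j/\omega_{j-1}$ with $j+1\le p+r$, so (7) gives the claim. □

### 5.2. A Rate–Distortion Bound

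The next lemma is Shannon's lower bound for a source that is uniform on this ball.

**Lemma 5.2.** *Let $A=[A_1,\dots,A_k]$ be uniform on $\mathcal K_{p,kq}$, with blocks of size $p\times q$. Let $\varepsilon>0$, and suppose that $\widehat A=[\widehat A_1,\dots,\widehat A_k]$ satisfies $I(A;\widehat A)\le R<\infty$ and $\mathbb E\|\widehat A_j-A_j\|_{\mathsf F}\le\varepsilon$ for every $j$. Then*

$$
\varepsilon\ge\frac1e\sqrt{\frac{pq}{p+kq}}\;2^{-R/(kpq)}.
$$

*Proof.* Put $N=pq$, and consider the probability density $f(W)=c^{-1}e^{-N\|W\|_{\mathsf F}/\varepsilon}$ on $\mathbb R^{p\times q}$. Polar coordinates give $c=N!\,\omega_N(\varepsilon/N)^N$. By (7), $N!\,\omega_N\le\prod_{j=1}^N\sqrt{2\pi j}\le(2\pi N)^{N/2}$, so $c\le(2\pi\varepsilon^2/N)^{N/2}$.

Now use Lemma 5.1, followed by the fact that entropy is at most cross-entropy:

$$
\frac{kN}2\log\frac{2\pi}{p+kq}-R\ \le\ h(A\mid\widehat A)\ \le\ -\mathbb E\log\prod_{j=1}^kf(A_j-\widehat A_j)\ \le\ \frac{kN}2\log\frac{2\pi e^2\varepsilon^2}{N}.
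$$

Solving for $\varepsilon$ proves the lemma. □

## 6. Proof of the Lower Bound

### 6.1. Proof of Theorem 4.1

The main step concerns an easier task, in which the server sees all of $\mathsf Y$ and estimates only the cross-covariance.

**Lemma 6.1.** *Let $\mathsf X\in\mathbb R^{p\times m}$ and $\mathsf Y\in\mathbb R^{q\times m}$ be the two parts of $m$ i.i.d. samples from $\mathcal N(0,\Sigma_\Theta)$. Let $M=M(\mathsf X)$ take at most $2^B$ values, where $B=\infty$ allows $M=\mathsf X$. Let $\varepsilon>0$, and suppose that an estimator $g$ satisfies $\mathbb E\|g(M,\mathsf Y)-\Theta\|_{\mathsf F}\le\varepsilon$ for every $\Theta\in\mathcal K_{p,q}$. Then, with $\nu=\min\{m,B/p\}$,*

$$
\varepsilon\ge\frac1{16}\min\Big\{\sqrt{\frac{pq}{\nu}},\ 2\sqrt{\min\{p,q\}}\Big\}.
$$

*Proof.* Set $k=\lfloor2\nu/q\rfloor+1$ and $\rho=\sqrt3/2$. Draw $A=[A_1,\dots,A_k]$ uniformly from $\mathcal K_{p,kq}$. Independently, draw $\mathsf Y_1,\dots,\mathsf Y_k\in\mathbb R^{q\times m}$ and $\mathsf W\in\mathbb R^{p\times m}$ with i.i.d. standard normal entries. Define

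$$
\mathsf X=\rho\sum_{j=1}^kA_j\mathsf Y_j+(I_p-\rho^2AA^\top)^{1/2}\,\mathsf W,\qquad M=M(\mathsf X).\tag{8}
$$

**One message estimates every block.** Given $A$, the columns of $\mathsf X$ have covariance $I_p$, because $\sum_jA_jA_j^\top=AA^\top$. So for each $j$, the pair $(\mathsf X,\mathsf Y_j)$ consists of $m$ i.i.d. samples from $\mathcal N(0,\Sigma_{\rho A_j})$. By hypothesis, $\widehat A_j=g(M,\mathsf Y_j)/\rho$ satisfies

$$
\mathbb E\|\widehat A_j-A_j\|_{\mathsf F}\le\varepsilon/\rho\qquad(j=1,\dots,k).
$$

**The estimates together carry at most $p\nu$ bits.** Since $\mathsf Y_{1:k}=(\mathsf Y_1,\dots,\mathsf Y_k)$ is independent of $A$,

$$
I(A;\widehat A)\le I(A;M,\mathsf Y_{1:k})=I(A;M\mid\mathsf Y_{1:k}).
$$

The right side is at most $H(M)\le B$. It is also at most

$$
I(A;\mathsf X\mid\mathsf Y_{1:k})\le h(\mathsf X)-h(\mathsf X\mid A,\mathsf Y_{1:k})\le\frac{pm}2\log4=pm,
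$$

because $\mathsf X$ has i.i.d. standard normal entries and $I_p-\rho^2AA^\top\succeq I_p/4$. Thus $I(A;\widehat A)\le p\nu$.

**Conclusion.** Apply Lemma 5.2 with $R=p\nu$. Since $2\nu\le kq\le q+2\nu$ and $8e^2/3<20$,

$$
\varepsilon^2\ge\frac3{4e^2}\cdot\frac{pq}{p+kq}\cdot2^{-2\nu/(kq)}\ge\frac{pq}{20(p+q+2\nu)}\ge\frac{pq}{200\max\{\nu,\,p/4,\,q/4\}}.
$$

The claim follows because $200<16^2$. □

*Proof of Theorem 4.1.* By rescaling, assume $\sigma^2=2$. Then $\sigma^2/32=1/16$, and every $\mathcal N(0,\Sigma_\Theta)$ with $\|\Theta\|_{\mathsf{op}}\le1$ is $\sigma$-sub-Gaussian. Fix a scheme. As in Rahmani et al. (2024), we place the unknown block in three positions.

*Between the agents: (1) and (2).* The upper right $d_1\times d_2$ block of $\widehat C$ is a function of $(M_1,\mathsf Y)$, and also a function of $(M_2,\mathsf X)$. Apply Lemma 6.1 with $(p,q,B)=(d_1,d_2,B_1)$ and, after transposing, with $(d_2,d_1,B_2)$. The smaller of the two values of $\nu$ is $n$. Hence the worst-case expected Frobenius error of this block is at least the right side of (2), which proves (2).

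The error in this block has rank at most $d_{\min}$. Its Frobenius norm is therefore at most $\sqrt{d_{\min}}\,\|\widehat C-C\|_{\mathsf{op}}$, and dividing by $\sqrt{d_{\min}}$ proves (1).

*Across a balanced split: (3).* The estimate $\widehat C$ is a function of the full data. So Lemma 6.1 applies to its upper right $p\times q$ block with $p=\lfloor d/2\rfloor$, $q=\lceil d/2\rceil$ and $B=\infty$. Since $p,q\ge d/3$ and $\nu=m$, we obtain (3).

*Inside one agent: (4).* By symmetry, take $i=1$. If $d_1\ge2$, let $p=\lfloor d_1/2\rfloor$ and $q=\lceil d_1/2\rceil$. Draw $A$ uniformly from $\mathcal K_{p,q}$, and sample from $\mathcal N(0,\operatorname{diag}(\Sigma_A,I_{d_2}))$. Then $M_2$ is independent of $A$, so $I(A;\widehat C)\le I(A;M_1\mid M_2)\le B_1$. Apply Lemma 5.2 with $k=1$ to the block of $\widehat C$ in the position of $A$. Since $pq\ge d_1^2/9$,

$$
\mathbb E\|\widehat C-C\|_{\mathsf F}\ge\frac{\sqrt{d_1}}{3e}\,2^{-9B_1/d_1^2}.
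$$

If $d_1=1$, replace $\Sigma_A$ by the scalar $1+A$, with $A$ uniform on $\mathcal K_{1,1}=[-1,1]$, and take $\widehat A=\widehat C_{11}-1$. The same lemma gives the bound $2^{-B_1}/(e\sqrt2)$. In both cases (4) follows, since the worst-case error is at least the average over $A$. □

### 6.2. Proof of Corollary 4.2

Put $x=n/d_{\max}$. The definitions give

$$
B_{\min}\ge nd_{\min},\qquad d/m\le2/x,\qquad B_i/d_i^2\ge x .
$$

If $x\le1/4$, the minimum in (1) equals 2, and (5) follows. If $x>1/4$, every term inside the maximum in (5) is at most $x^{-1/2}$. For the exponential terms this uses $64x\le2^{32x}$. So (1) again implies (5).

For (6), the inequality $B_{\min}\ge nd_{\min}$ gives $T\le\sqrt{d_1d_2/n}$, so (2) covers $T'$. The remaining terms, truncated at $\sqrt d/7$, are covered by (3) and (4). □

### 6.3. Comparison of the Proof Methods

The proof of Rahmani et al. (2024) applies Fano's inequality to three packings, in each of two norms. It imports the tensorization of the SDPI coefficient, the value of that coefficient for Gaussian vectors, and a bound on the operator norm of a Gaussian matrix.

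The sharper result of Rahmani et al. (2025) introduces a conditional SDPI coefficient and proves that it tensorizes. The coefficient is evaluated through the Geng–Nair doubling argument and an operator Jensen inequality. It is then combined with symmetrization and a variant of Fano's method.

The proof above uses none of these tools, and (8) shows why no contraction theorem is needed. The $\mathsf Y_j$ are independent, so $\sum_jI(M;\mathsf Y_j\mid A)\le H(M)$ for every $m$. On average, each copy receives at most a $1/k$ share of the message. The same phenomenon appears in the SDPI for sums of i.i.d. variables (Kamath & Nair, 2015). Because we estimate all $k$ blocks together, we never have to compute the share of one block, and $H(M)\le B$ suffices.

## 7. The Achievable Scheme and Proof of Theorem 4.4

We keep the operator norm quantization of the data from Rahmani et al. (2024). Their separate treatment of the diagonal blocks, their error messages and their final projection can all be dropped. We use two textbook facts.

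- A ball of radius $r$ in an $N$-dimensional normed space contains an $\eta$-net of at most $(3r/\eta)^N$ points, for $0<\eta\le r$ (Wainwright, 2019, Lemma 5.7).
- If $\mathsf Z$ holds $s\ge d$ i.i.d. samples from $P\in\mathcal P$, then $\Delta=\|\mathsf Z\mathsf Z^\top/s-C\|_{\mathsf{op}}$ satisfies $\mathbb E\Delta=O(\sigma^2\sqrt{d/s})$ (Wainwright, 2019, Theorem 6.5).

Set $b=td_{\max}$, $\ell=\lceil\log t\rceil+1$ and $s=\min\{m,\lfloor b/\ell\rfloor\}$. Then $2\le\ell\le3\log t$, so $d\ell/b\le6(\log t)/t$. If $s<d$, then $d/m>1$ or $d\ell/b>1$, and the estimate $\widehat C=0$ already meets the claimed bound. Assume from now on that $s\ge d$.

**Quantization.** Put $r=\sigma\sqrt{2s}$ and $\eta=3r2^{-\ell}$. Fix an operator norm $\eta$-net of $r\mathcal K_{d_i,s}$ with at most $2^{\ell d_is}\le2^{B_i}$ points. Agent $i$ sends the net point nearest to its part of the first $s$ samples $\mathsf Z$.

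**Estimation.** The server stacks the two net points into $\widehat{\mathsf Z}$ and outputs the positive semidefinite matrix $\widehat C=\widehat{\mathsf Z}\widehat{\mathsf Z}^\top/s$.

**Analysis.** We always have $\|\widehat{\mathsf Z}\|_{\mathsf{op}}\le\sqrt2\,r$. If $\|\mathsf Z\|_{\mathsf{op}}\le r$, then $\|\widehat{\mathsf Z}-\mathsf Z\|_{\mathsf{op}}\le\sqrt2\,\eta$, and so

$$
\|\widehat C-C\|_{\mathsf{op}}\le\Delta+\frac{(1+\sqrt2)r\cdot\sqrt2\,\eta}{s}\le\Delta+21\sigma^22^{-\ell}.
$$

If $\|\mathsf Z\|_{\mathsf{op}}>r$, then $\Delta\ge r^2/s-\sigma^2=\sigma^2$, and so $\|\widehat C-C\|_{\mathsf{op}}\le5\sigma^2\le5\Delta$. In both cases the error is at most $5\Delta+21\sigma^2/t$. Taking expectations and using $s\ge\min\{m,b/(2\ell)\}$ completes the proof. □

## 8. Conclusion

All terms of the lower bound for feature-split covariance estimation follow from one rate–distortion inequality for the operator norm ball. Applied directly, it gives the cost of describing an agent's own covariance. Applied through (8), it gives both the communication cost of the cross-covariance and the sample complexity. A single quantization of the data matches the operator norm bound up to the square root of a logarithm.

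## References

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. In *Proc. 51st ACM Symposium on Theory of Computing*, pp. 792–803, 2019.

Hua, L. K. *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. American Mathematical Society, 1963.

Jayram, T. S., Kumar, R., and Sivakumar, D. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4:129–135, 2008.

Juhos, M., Kabluchko, Z., and Prochno, J. Asymptotic theory of Schatten classes. arXiv:2404.07145, 2024.

Kamath, S. and Nair, C. The strong data processing constant for sums of i.i.d. random variables. In *Proc. IEEE International Symposium on Information Theory*, 2015.

Rahmani, M. R., Yassaee, M. H., Maddah-Ali, M. A., and Aref, M. R. Fundamental limits of distributed covariance matrix estimation under communication constraints. In *Proc. 41st International Conference on Machine Learning*, PMLR 235, 2024.

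Rahmani, M. R., Yassaee, M. H., and Aref, M. R. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

Shannon, C. E. Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, part 4, pp. 142–163, 1959.

Tan, J. Y. and Han, G. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Xu, A. and Raginsky, M. Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Transactions on Information Theory*, 63(3):1580–1600, 2017.

Zare Moayedi, R., Yassaee, M. H., Halvachi, P., and Najafi, A. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070, 2026.

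## A. The Truncation in the Frobenius Bound Is Necessary

**Proposition A.1.** *For fixed $d_1\le d_2$ and any $B_1$,*

$$
\limsup_{m,B_2\to\infty}\mathcal M_{\mathsf F}\le\sigma^2\sqrt{2d_1}.
$$

*Proof.* Let $C_{YY}$ be the lower right $d_2\times d_2$ block of $C$, and let $S=\mathsf Y\mathsf Y^\top/m$. Sub-Gaussian coordinates have fourth moments $O(\sigma^4)$, so $\mathbb E\|S-C_{YY}\|_{\mathsf F}^2=O(\sigma^4d_2^2/m)$ uniformly over $\mathcal P$.

Fix $\eta>0$ and a finite Frobenius $\eta$-net of the compact set $\{Q:0\preceq Q\preceq\sigma^2I_{d_2}\}$. For large $B_2$, Agent 2 can send the net point $Q$ nearest to $S$. It satisfies $\|Q-C_{YY}\|_{\mathsf F}\le2\|S-C_{YY}\|_{\mathsf F}+\eta$.

The server ignores Agent 1 and outputs $\operatorname{diag}(0,Q)$. The entries of $C$ outside $C_{YY}$ lie in $d_1$ rows and $d_1$ columns, each of Euclidean norm at most $\sigma^2$. The expected error is therefore at most $\sigma^2\sqrt{2d_1}+O(\sigma^2d_2/\sqrt m)+\eta$. Let $m\to\infty$ and then $\eta\to0$. □

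Now take $d_1=B_1=1$, so that $T=\sqrt{(d-1)/14}\ge\sqrt d/7$. With $T$ in place of $T'$, inequality (6) would give $\mathcal M_{\mathsf F}\ge\sigma^2\sqrt d/224$ for all $m$ and $B_2$. For $d=10^6$ this exceeds $4\sigma^2$, whereas Proposition A.1 bounds the limit by $\sqrt2\,\sigma^2$. The ratio between the two grows like $\sqrt d$, so a truncation of $T$ at order $\sqrt{d_{\min}}$ cannot be avoided.
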